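\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Stab}{\mathbb{S}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\angles}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Submodular Functions Are Noise Stable and Nearly Low-Degree\\ without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sharp noise-stability inequality for non-negative submodular functions that holds under every distribution on the cube. We then determine the degree needed to approximate these functions within $\eps$ in $L_2$ under two families of dependent distributions. For spectrally independent spin systems with bounded degree and weights, including the Ising and hard-core models in the uniqueness regime, it is $\Theta(\eps^{-4/5})$. For monotone functions under distributions with a strongly log-concave generating polynomial, including random matroid bases, it is $\Theta(1/\eps)$. Both bounds give agnostic learning algorithms.
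\end{abstract}

\section{Introduction}

Identify the subsets of $[n]$ with the points of $\zo^n$. We call $f:\zo^n\to\RR$ \emph{submodular} when
\[f(x\cup y)+f(x\cap y)\le f(x)+f(y)\qquad\text{for all }x,y.\]
Equivalently, each marginal value $\partial_if(x)=f(x\cup\{i\})-f(x\setminus\{i\})$ is a non-increasing function of $x$. Cut functions, matroid rank functions and coverage valuations are examples. Like them, the submodular functions in this paper are non-negative.

Cheraghchi, Klivans, Kothari and Lee \cite{CKKL} proved that such functions are noise stable when the input bits are independent, and deduced that they are close to low-degree polynomials. Their argument does not extend to dependent bits. This paper gives optimal forms of both conclusions for dependent bits. We use the standard extension of the noise operator to a general distribution.

\begin{definition}[Noise operator and noise stability]
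Let $\mu$ be a distribution on $\zo^n$, let $x$ be in its support, and let $\rho\in[0,1]$. To draw $y\sim N_\rho(x)$, keep each coordinate of $x$ independently with probability $\rho$, and redraw the others from $\mu$ conditioned on those kept. Set
\[T_\rho f(x)=\E_{y\sim N_\rho(x)}f(y),\qquad \Stab_\rho(f)=\E_{x\sim\mu}[f(x)T_\rho f(x)].\]
\end{definition}

\begin{theorem}\label{thm:stab}
Let $\mu$ be any distribution on $\zo^n$. Let $a,b\ge0$ be such that each bit, given all the others, equals $1$ with probability at least $a$ and equals $0$ with probability at least $b$. Then for every submodular $f:\zo^n\to\RR^+$ and every $\rho\in[0,1]$,
\[\Stab_\rho(f)\ge\big(\rho+(1-\rho)a\big)\big(\rho+(1-\rho)b\big)\norm{f}_2^2.\]
The constant is best possible for all $\rho$ and all $a,b<1$ with $a+b\le1$.
\end{theorem}

\noindent N.B.: Taking $a=b=0$ gives $\Stab_\rho(f)\ge\rho^2\norm f_2^2$ with no assumption on $\mu$. For product distributions the constant in \cite{CKKL} is $2\rho-1+2p_{min}(1-\rho)$, where $p_{min}$ must be read as the least probability of either value of a bit. Taking $a=b=p_{min}$ exceeds it by $(1-\rho)^2(1-p_{min})^2$.

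\medskip
The main use of noise stability is to bound
\[\err_d(f)=\min_{\deg p\le d}\norm{f-p}_2,\]
where the norm is taken under $\mu$. For product distributions, \cite{CKKL} gives $\err_d(f)=O(d^{-1/2})\norm f_2$. Our main results find the exact order of this error under dependent distributions. The classes of distributions are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:spin}
Let $\mu$ be an $\eta$-spectrally independent $(\Delta,B)$-spin system. There are $c,C>0$, depending only on $\Delta,B,\eta$, such that for every submodular $f:\zo^n\to\RR^+$ and every $d\ge1$,
\[\err_d(f)\le C\,d^{-5/4}\norm f_2.\]
Conversely, for every such $\mu$ and every $1\le d\le cn$, some monotone submodular $f:\zo^n\to[0,1]$ has $\err_d(f)\ge c\,d^{-5/4}$.
\end{theorem}

\begin{theorem}\label{thm:lc}
Let $\mu$ be log-concave. Then for every monotone submodular $f:\zo^n\to\RR^+$ and every $d\ge1$,
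\[\err_d(f)\le\frac{2}{d+1}\norm f_2.\]
Conversely, for every $d\ge1$ there are such $\mu$ and $f$ with $\err_d(f)\ge\norm f_2/(14d)>0$.
\end{theorem}

The distribution in the last lower bound is $2$-spectrally independent. So spectral independence alone does not give the exponent $5/4$. It does give a dimension-free bound.

\begin{theorem}\label{thm:si}
Let $\mu$ be $\eta$-spectrally independent. Then $\err_d(f)=O_\eta(d^{-1/\eta})\norm f_2$ for every submodular $f:\zo^n\to\RR^+$ and every $d\ge1$.
\end{theorem}

Polynomial regression turns these bounds into algorithms.

\begin{corollary}\label{cor:learn}
Submodular functions $f:\zo^n\to[0,1]$ can be learned agnostically from random examples, with $L_1$-error $opt+\eps$ and failure probability $\delta$, in time $\mathrm{poly}(n^d,1/\eps,\log(1/\delta))$. Here $d=O(\eps^{-4/5})$ under the spin systems of Theorem~\ref{thm:spin}, $d=O(1/\eps)$ for monotone functions under log-concave distributions, and $d=O_\eta(\eps^{-\eta})$ under $\eta$-spectrally independent distributions.
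\end{corollary}

We do not claim that Theorem~\ref{thm:si} or these running times are optimal.

\subsection{Related Work}

Two earlier results strengthen the inequality of \cite{CKKL}. Feldman, Kothari and Vondr\'ak \cite{FKV} treat self-bounding functions under the uniform distribution. For submodular functions their constant tends, as $n\to\infty$, to the case $a=b=1/2$ of Theorem~\ref{thm:stab}. Xu \cite{Xu} shows that $\E f(y)\ge(1-2\delta)f(x)$ whenever each bit of $y$ differs from that of $x$ with probability at most $\delta$, with arbitrary correlations. This extends the constant of \cite{CKKL} to dependent bits, and Theorem~\ref{thm:stab} replaces it by the optimal one. For independent noise, the product form of our constant also follows from the sampling lemmas of \cite{FMV,BFNS}.

The closest result on approximation is due to Feldman and Vondr\'ak.

\begin{theorem}[\cite{FV}]
Under the uniform distribution, every submodular $f:\zo^n\to[0,1]$ is within $\eps$ in $L_2$ of a polynomial of degree $O(\eps^{-4/5}\log(1/\eps))$, and some such $f$ needs degree $\Omega(\eps^{-4/5})$.
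\end{theorem}

Theorem~\ref{thm:spin} shows that the same exponent, with no logarithm, is correct for every one of our spin systems. We follow the plan of \cite{FV}: condition on the influential variables and bound the second derivatives in the others. Their passage from second derivatives to polynomials is Parseval's identity, which is unavailable here. Our main technical step is a replacement for it, Proposition~\ref{prop:jackson}.

Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV} recently developed low-degree learning for high-temperature spin systems. Building on \cite{CE,KP}, they show that functions orthogonal to low-degree polynomials decay exponentially under the operator $T_\rho$ above, at the optimal rate for rapidly mixing bounded-degree models. This reduces approximation to noise sensitivity. Feeding Xu's bound into that reduction leads to degree $\tilde O(1/\eps^2)$ in $L_2$ and $\tilde O(1/\eps)$ in $L_1$. Our decay estimate~\eqref{eq:decay} is a version of theirs, and we do not claim it as new. We prove it because going below degree $1/\eps$ requires the differential inequality behind it. Related eigenvalue bounds for simplicial complexes appear in \cite{ALOV,AL}.

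\section{Preliminaries}\label{sec:prelim}

We write $X$ for a sample from $\mu$, $X_S$ for its coordinates in $S$, and $X_{-i}$ for all coordinates but the $i$th. Norms and inner products are taken under $\mu$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. A \emph{$\rho$-random set} contains each element independently with probability $\rho$. A \emph{pinning} of $\mu$ is its conditional law given an event $X_S=x_S$ of positive probability, where $S$ may be empty.

\begin{definition}[Spectral independence \cite{ALO}]
For $\eta\ge1$, $\mu$ is \emph{$\eta$-spectrally independent} if every pinning $\nu$ and every $u\in\RR^n$ satisfy $\Var_\nu(\sum_iu_iX_i)\le\eta\sum_iu_i^2\Var_\nu(X_i)$.
\end{definition}

In this normalization, product distributions have $\eta=1$.

\begin{definition}[Spin system]
For $\Delta,B\ge1$, $\mu$ is a \emph{$(\Delta,B)$-spin system} if, for some graph $([n],E)$ of maximum degree at most $\Delta$,
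\[\mu(x)\propto\prod_{i}\psi_i(x_i)\prod_{ij\in E}\psi_{ij}(x_i,x_j),\]
where all factors take values in $[1/B,1]$, except that $\psi_{ij}(1,1)$ may also be $0$.
\end{definition}

The hard-core model and the Ising model with bounded fields are examples. In their tree uniqueness regimes they are spectrally independent with $\eta$ independent of $n$ \cite{ALO,CLV20}.

\begin{definition}[Log-concave distribution]
We call $\mu$ \emph{log-concave} if, for some integer $k$ at least the size of every set in its support, the polynomial
\[q(z_0,\dots,z_n)=\sum_x\mu(x)\,z_0^{k-|x|}\prod_{i\in x}z_i\]
and all its non-zero partial derivatives of every order are log-concave on the positive orthant.
\end{definition}

Examples are the weighted bases or independent sets of any matroid, and all strongly Rayleigh distributions \cite{ALOV,BH,BBL}.

We use the following \emph{sequential coupling} several times. Suppose bits are generated one at a time, and bit $i$ takes a prescribed value with conditional probability at least $t_i$, whatever the past. Generate each bit from its own uniform variable $U_i\in[0,1]$, so that it takes the prescribed value whenever $U_i<t_i$. Then the prescribed values occur on a random set that contains each $i$ independently with probability $t_i$.

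\section{Noise Stability Holds under Every Distribution}

The idea is to let an adversary fill in the erased bits, so that their joint law no longer matters. Define
\[\phi_x(S)=\min\{f(z):z_S=x_S\}.\]
This depends on $x$ only through $x_S$, is non-decreasing in $S$, and satisfies $\phi_x([n])=f(x)$.

\begin{lemma}\label{lem:env}
Let $f:\zo^n\to\RR^+$ be submodular and let $x\in\zo^n$.
\begin{enumerate}
\item[(a)] If $R$ is the union of an $s$-random subset of $x$ and an independent $t$-random subset of $[n]\setminus x$, then $\E\,\phi_x(R)\ge st\,f(x)$.
\item[(b)] For every $S$, we have $0\le\sum_{i\in S}(\phi_x(S)-\phi_x(S-i))\le2f(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g\ge0$ be monotone and submodular on an ordered set $V$, and let $w_i$ be the marginal value of $i$ over all its predecessors. Then $g(R)\ge g(\emptyset)+\sum_{i\in R}w_i$, with equality for $R=V$. So an $s$-random $R$ has $\E g(R)\ge s\,g(V)$. Telescoping along $S$ also gives
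\begin{equation}\label{eq:sb}
0\le\sum_{i\in S}\big(g(S)-g(S-i)\big)\le g(S).
\end{equation}

Now let $z,z'$ attain $\phi_x(S),\phi_x(S')$. If $S\setminus x=S'\setminus x$, then $z\cup z'$ agrees with $x$ on $S\cup S'$, and $z\cap z'$ agrees with $x$ on $S\cap S'$. If instead $S\cap x=S'\cap x$, the same holds with $z\cup z'$ and $z\cap z'$ exchanged. Hence $\phi_x(S)$ is submodular in each of $S\cap x$ and $S\setminus x$ when the other is fixed. Both claims follow by applying the facts above to each part in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Fix $x$ in the support, choose the kept coordinates, and redraw the others one at a time. By averaging, the bounds $a$ and $b$ remain valid when we condition on only some of the other bits. By the sequential coupling, $y$ agrees with $x$ on a set $R$ as in Lemma~\ref{lem:env}(a), with $s=\rho+(1-\rho)a$ and $t=\rho+(1-\rho)b$. Therefore
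\[T_\rho f(x)\ge\E\,\phi_x(R)\ge st\,f(x).\]
Multiply by $f(x)$ and average.

Equality holds for $f=x_1(1-x_2)$ and independent bits with $\Pr[X_1=1]=a$ and $\Pr[X_2=0]=b$. If $a$ or $b$ is zero, let the corresponding probability tend to zero.
\end{proof}

\section{Submodular Functions Are Nearly Low-Degree}

We first set up a calculus for revealing coordinates. As a warm-up we apply it to log-concave and spectrally independent distributions, where first derivatives suffice. Section~\ref{sec:spin} treats spin systems, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Revealing Coordinates}\label{sec:reveal}

In this subsection $X$ may be any random vector over a finite alphabet. Let $\E_\rho$ denote expectation over $X$ and an independent $\rho$-random set $S$. For a function $g$ of $X$, put
\[g_S=\E[g\mid X_S],\qquad v_g(\rho)=\E_\rho\, g_S^2 .\]
On the cube, $v_g(\rho)=\Stab_\rho(g)$. Call a family $(F_S)_{S\subseteq[n]}$ \emph{adapted} if each $F_S$ is a function of $X_S$, and write
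\[LF_S=\sum_{i\in S}(F_S-F_{S-i}).\]
Any set function $\psi$ satisfies $\frac{d}{d\rho}\E_\rho\psi(S)=\frac1\rho\E_\rho\sum_{i\in S}(\psi(S)-\psi(S-i))$. Hence, for $0<\rho<1$,
\begin{align}
v_g'&=\frac1\rho\,\E_\rho\sum_{i\in S}(g_S-g_{S-i})^2=\frac1{1-\rho}\,\E_\rho\sum_{i\notin S}(g_{S+i}-g_S)^2,\label{eq:v1}\\
\frac{d}{d\rho}\E_\rho[F_S\,g]&=\frac1\rho\,\E_\rho[LF_S\cdot g_S]\qquad\text{for adapted }F.\label{eq:pair}
\end{align}
The dependence between coordinates enters through the cross term
\[\Gamma_g(\rho)=\frac1{(1-\rho)^2}\,\E_\rho\sum_{i,j\notin S,\ i\ne j}(g_{S+i}-g_S)(g_{S+j}-g_S).\]

\begin{lemma}\label{lem:bochner}
$\E_\rho(Lg_S)^2=\rho\,v_g'+\rho^2(v_g''+\Gamma_g)$.
\end{lemma}

\begin{proof}
Expand the square. The diagonal terms sum to $\rho v_g'$ by \eqref{eq:v1}. An ordered pair $i\ne j$ contributes $\rho^2$ times the average, over a $\rho$-random $R\subseteq[n]\setminus\{i,j\}$, of
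\begin{multline*}
\angles{g_{R+i+j}-g_{R+j},\,g_{R+i+j}-g_{R+i}}\\
=\Big(\norm{g_{R+i+j}}_2^2-\norm{g_{R+i}}_2^2-\norm{g_{R+j}}_2^2+\norm{g_R}_2^2\Big)+\angles{g_{R+i}-g_R,\,g_{R+j}-g_R}.
\end{multline*}
After averaging and summing over pairs, the first term gives $v_g''$ and the second gives $\Gamma_g$.
\end{proof}

\begin{lemma}\label{lem:freq}
Let $\norm g_2>0$, and suppose $\Gamma_g\le\kappa(\rho)v_g'$ on $(0,1)$, where $\kappa$ is continuous on $[0,1)$. Put $\Lambda(\rho)=\int_0^\rho\kappa$. Then $e^{\Lambda(\rho)}\rho v_g'/v_g$ is non-decreasing. If moreover $g$ is orthogonal to every function of at most $d$ coordinates, then
\[v_g(\rho)\le\exp\Big(-(d+1)\int_\rho^1e^{-\Lambda(t)}\frac{dt}t\Big)\norm g_2^2.\]
\end{lemma}

\begin{proof}
Write $v=v_g$, a polynomial that is positive on $(0,1]$, and let $\omega=\rho v'/v$. By \eqref{eq:pair}, $\rho v'=\E_\rho[Lg_S\cdot g_S]$, so Cauchy--Schwarz gives $\E_\rho(Lg_S)^2\ge\omega^2v$. By Lemma~\ref{lem:bochner},
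\[\rho\omega'=\frac{\rho v'+\rho^2v''}{v}-\omega^2\ge-\frac{\rho^2\Gamma_g}{v}\ge-\rho\kappa\omega.\]
This is the first claim. Under the orthogonality assumption $g_S=0$ for $|S|\le d$. So $\rho^{d+1}$ divides $v$, and $\omega(0+)\ge d+1$. Thus $\omega\ge(d+1)e^{-\Lambda}$. Now integrate $(\log v)'=\omega/\rho$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $F$ be adapted with $F_{[n]}=f$. For every function $h$ and every $\rho_0\in[0,1)$,
\[\angles{f,h}\le\sqrt{\E_{\rho_0}F_S^2\cdot v_h(\rho_0)}+\int_{\rho_0}^1\sqrt{\E_\rho(LF_S)^2\cdot v_h(\rho)}\;\frac{d\rho}\rho.\]
\end{lemma}

\begin{proof}
Integrate \eqref{eq:pair} with $g=h$, use $\E_{\rho_0}[F_Sh]=\E_{\rho_0}[F_Sh_S]$, and apply Cauchy--Schwarz.
\end{proof}

We always take $h$ to be the \emph{residual} of $f$, that is, $f$ minus its orthogonal projection onto the polynomials of degree at most $d$. Then $h$ is orthogonal to those polynomials, and $\angles{f,h}=\norm h_2^2=\err_d(f)^2$. We may assume this number is positive.

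\subsection{Log-Concave and Spectrally Independent Distributions}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lc}]
List the elements of $X$, together with $k-|X|$ copies of the symbol $0$, in uniformly random order. Call the list $Z=(Z_1,\dots,Z_k)$. We apply Section~\ref{sec:reveal} to $Z$, viewing $f$ and its residual $h$ as symmetric functions of $Z$.

First, $h$ is orthogonal to every function of at most $d$ entries of $Z$. Indeed, let $w$ be a possible value of $Z_S$, consisting of $j$ zeros and the elements of a set $A\subseteq[n]$. In falling-factorial notation,
\[\Pr[Z_S=w\mid X]=\frac{(k-|X|)_j}{(k)_{|S|}}\prod_{i\in A}X_i ,\]
which is a polynomial in $X$ of degree at most $|S|$.

Second, $\Gamma_h\le0$. We have $\Pr[Z=w]=\frac1{k!}\,\partial^kq/\partial z_{w_1}\cdots\partial z_{w_k}$. So the polynomial $\tilde q(z)=\E[\prod_{i\notin S}z_{Z_i}\mid Z_S]$ is a positive multiple of a partial derivative of $q$, and is log-concave. Given $Z_S$, symmetry gives $h_{S+i}-h_S=u(Z_i)$ with the same mean-zero function $u$ for all $i\notin S$. The function
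\[t\mapsto\tilde q(\mathbf 1+tu)=\E\Big[\prod_{i\notin S}\big(1+t\,u(Z_i)\big)\Bigm|Z_S\Big]\]
is log-concave near $t=0$, where it has value $1$ and derivative $0$. Its second derivative there, $\sum_{i\ne j}\E[u(Z_i)u(Z_j)\mid Z_S]$, is therefore at most $0$.

Lemma~\ref{lem:freq} with $\kappa=0$ now gives $v_h(\rho)\le\rho^{d+1}\norm h_2^2$. Take $F_S=f(\{Z_i:i\in S\}\setminus\{0\})$. By \eqref{eq:sb} and monotonicity, $0\le LF_S\le f(X)$. Lemma~\ref{lem:dual} with $\rho_0=0$ yields
\[\norm h_2^2\le\norm f_2\norm h_2\int_0^1\rho^{(d-1)/2}\,d\rho=\frac2{d+1}\norm f_2\norm h_2.\qedhere\]
\end{proof}

\noindent\emph{Remark.} Only monotonicity and \eqref{eq:sb} were used, so the bound also holds for XOS functions. This extends the degree $O(1/\eps)$ that \cite{FV} proves for them under the uniform distribution.

\begin{proof}[Proof of Theorem~\ref{thm:si}]
Given $X_S$, each $g_{S+i}-g_S$ is a centered affine function of the bit $X_i$. Spectral independence and \eqref{eq:v1} therefore give, for every $g$,
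\begin{equation}\label{eq:si}
\Gamma_g\le\frac{\eta-1}{1-\rho}\,v_g'.
\end{equation}
Here $e^{-\Lambda(t)}=(1-t)^{\eta-1}$, so Lemma~\ref{lem:freq} gives $v_h(\rho)\le e^{-d(1-\rho)^\eta/\eta}\norm h_2^2$ for the residual $h$. Take $F_S=\phi_X(S)$. Then $0\le F_S\le f(X)$, and $0\le LF_S\le2f(X)$ by Lemma~\ref{lem:env}(b). Lemma~\ref{lem:dual} with $\rho_0=1/2$ gives
\[\norm h_2\le\Big(e^{-d/(\eta2^{\eta+1})}+4\int_0^\infty e^{-d\,t^\eta/(2\eta)}\,dt\Big)\norm f_2=O_\eta(d^{-1/\eta})\norm f_2.\qedhere\]
\end{proof}

\subsection{Spin Systems}\label{sec:spin}

Let $\mu$ be as in Theorem~\ref{thm:spin}. The positive constants $c$ and $C$ depend only on $\Delta,B,\eta$ and may change from line to line. Put $\beta=1/(2B^{\Delta+1})$. The form of $\mu$ gives two properties.
\begin{enumerate}
\item[(P1)] Given $X_S$, the configurations on the connected components of $[n]\setminus S$ are independent. The law of each depends only on the values at its neighbors.
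\item[(P2)] Given all bits outside a set $K$, the feasible configurations on $K$ are closed under changing a $1$ to a $0$, and each has probability at least $\beta^{|K|}$.
\end{enumerate}
Let $m_i=\E[X_i\mid X_{-i}]$, a function of the neighbors of $i$, and let $\sigma_i^2=m_i(1-m_i)$. Define the orthogonal projections
\[D_ig=g-\E[g\mid X_{-i}]=(X_i-m_i)\,\partial_ig,\]
and the first- and second-order energies
\[\mathcal E(g)=\sum_i\norm{D_ig}_2^2=v_g'(1),\qquad Q(g)=\sum_{i,j}\norm{D_jD_ig}_2^2=\sum_i\mathcal E(D_ig).\]
The terms with $i=j$ show that $\mathcal E(g)\le Q(g)$.

The next lemma and proposition use only (P1), (P2), the degree bound and spectral independence. They therefore hold, with the same constants, for every pinning of $\mu$, viewed as a distribution on the unpinned coordinates. The lemma rests on the fact that a sparse random set breaks into small components, as in \cite{CLV21}.

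\begin{lemma}\label{lem:cross}
There is a constant $\kappa=\kappa(\Delta,B,\eta)\ge0$ such that $\Gamma_g\le\kappa v_g'$ on $(0,1)$ for every $g$.
\end{lemma}

\begin{proof}
Let $\delta=1-\rho$. If $\delta\ge\beta/(4e\Delta)$, use \eqref{eq:si}. So assume that $\delta$ is smaller.

Condition on all bits outside a set $K$, and let $u$ be any function. By (P2), every feasible configuration on $K$ reaches the zero configuration in at most $|K|$ feasible single-bit steps. If a step in coordinate $i$ changes $u$ by $\theta$, then the conditional mean of $(D_iu)^2$ is at least $\beta^{|K|}\theta^2/2$. Hence
\begin{equation}\label{eq:local}
\E\Var(u\mid X_{[n]\setminus K})\le2|K|^2\beta^{-|K|}\sum_{i\in K}\norm{D_iu}_2^2.
\end{equation}

Fix $S$. By (P1), a pair $i\ne j$ contributes to $\Gamma_g$ only if both lie in the same component $K$ of $[n]\setminus S$. In that case $g_{S+i}-g_S$ and $g_{S+j}-g_S$ are conditional expectations of $g_{S\cup K}-g_S$. So their inner product is at most $\norm{g_{S\cup K}-g_S}_2^2$. By (P1), this equals the left side of \eqref{eq:local} for $u=g_{S\cup K}$, and $D_iu=g_{S\cup K}-g_{(S\cup K)-i}$ for $i\in K$. Thus
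\[\delta^2\Gamma_g\le\E_S\sum_{K}2|K|^4\beta^{-|K|}\sum_{i\in K}\norm{g_{S\cup K}-g_{(S\cup K)-i}}_2^2,\]
where $K$ ranges over the components of $[n]\setminus S$ with at least two vertices.

Substitute $T=S\cup K$. The probability of $S$ is $(\delta/\rho)^{|K|}$ times that of $T$. A vertex lies in at most $(e\Delta)^s$ connected sets of size $s$. Therefore
\[\delta^2\Gamma_g\le\sum_{s\ge2}2s^4\Big(\frac{e\Delta\delta}{\beta\rho}\Big)^s\cdot\E_T\sum_{i\in T}\norm{g_T-g_{T-i}}_2^2\le C\delta^2v_g'.\]
The last step uses $e\Delta\delta/(\beta\rho)\le1/2$ and \eqref{eq:v1}.
\end{proof}

Lemma~\ref{lem:freq} now applies with $\Lambda\le\kappa$. If $h$ is orthogonal to the polynomials of degree at most $d$, where $d\ge0$, it gives
\begin{equation}\label{eq:decay}
v_h(\rho)\le\rho^{e^{-\kappa}(d+1)}\norm h_2^2.
\end{equation}
Its monotonicity statement, together with $v_g(\rho)\le v_g(1)$, gives $\rho v_g'(\rho)\le e^\kappa v_g'(1)$ for every $g$. So for $\rho\ge1/2$,
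\begin{equation}\label{eq:first}
v_g'(\rho)\le C\mathcal E(g)\qquad\text{and}\qquad\norm g_2^2-v_g(\rho)\le C(1-\rho)\mathcal E(g).
\end{equation}
Comparing \eqref{eq:decay} and \eqref{eq:first} for $g-\E g$, with $d=0$ and $\rho=1/2$, also shows that $\Var(g)\le C\mathcal E(g)$.

The following second-order inequality is the key step. It holds for arbitrary functions.

\begin{proposition}\label{prop:jackson}
For every $g$ and every $d\ge1$, we have $\err_d(g)^2\le C\,Q(g)/d^2$.
\end{proposition}

\begin{proof}
We may assume $\E g=0$, so that $\norm g_2^2\le CQ(g)$.

We first show that $v_g'$ stays close to $v_g'(1)$ from below. Let $\rho=1-\delta\ge1/2$. Suppose $S$ contains $i$ and all its neighbors. Given $X_{S-i}$, the bit $X_i$ is then independent of the remaining bits, so $g_S-g_{S-i}=(D_ig)_S$. This condition on $S$ fails with probability at most $(\Delta+1)\delta$. We use \eqref{eq:v1}, and then apply \eqref{eq:first} to each $D_ig$:
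\begin{align*}
v_g'(\rho)\ge\rho v_g'(\rho)&\ge\sum_i\Big(v_{D_ig}(\rho)-(\Delta+1)\delta\norm{D_ig}_2^2\Big)\\
&\ge\mathcal E(g)-C\delta\sum_i\mathcal E(D_ig)-(\Delta+1)\delta\,\mathcal E(g)\\
&\ge v_g'(1)-C\delta\,Q(g).
\end{align*}

Next let $U(\rho)=\rho^{-2}\E_\rho(Lg_S)^2\ge0$. By Lemmas~\ref{lem:bochner} and~\ref{lem:cross} and by \eqref{eq:first}, on $[1/2,1)$ we have
\[U\le v_g''+(2+\kappa)v_g'\le v_g''+CQ(g).\]
With the previous estimate this gives
\[\int_{1-\delta}^1U(\rho)\,d\rho\le C\delta\,Q(g)\qquad(0\le\delta\le1/2).\]
Consequently, for any $\lambda>0$,
\[\int_{1/2}^1U(\rho)e^{-\lambda(1-\rho)}\,d\rho=\int_0^\infty\lambda e^{-\lambda\delta}\int_{\max(1/2,\,1-\delta)}^1U(\rho)\,d\rho\,d\delta\le\frac{CQ(g)}\lambda.\]

Finally, let $h$ be the residual of $g$ and take $\lambda=e^{-\kappa}d/2$. By \eqref{eq:decay}, $\sqrt{v_h(\rho)}\le e^{-\lambda(1-\rho)}\norm h_2$. Apply Lemma~\ref{lem:dual} with $F_S=g_S$ and $\rho_0=1/2$, and then Cauchy--Schwarz:
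\begin{align*}
\norm h_2&\le e^{-\lambda/2}\norm g_2+\int_{1/2}^1\sqrt{U(\rho)}\,e^{-\lambda(1-\rho)}\,d\rho\\
&\le e^{-\lambda/2}\norm g_2+\sqrt{\frac{CQ(g)}\lambda}\cdot\frac1{\sqrt\lambda}\le\frac{C\sqrt{Q(g)}}d.\qedhere
\end{align*}
\end{proof}

We now bring in submodularity. Inequality \eqref{eq:boost} below is a form, for norms, of the boosting lemma of Goemans and Vondr\'ak \cite{GV}, which \cite{FV} uses for the same purpose.

\begin{lemma}\label{lem:sum}
Every submodular $f:\zo^n\to\RR^+$ satisfies $\sum_i\norm{\partial_if}_4\le C\norm f_2$.
\end{lemma}

\begin{proof}
Let $M=\max_{x\in\zo^n}f(x)$ and $\gamma=\beta^{\Delta+1}$. Partition the graph into $\Delta+1$ independent sets, and let $I$ be one of them. Given all bits other than $i$ and its neighbors, it is feasible to set the neighbors to $0$ and $X_i$ to either value. So by (P2), each $i\in I$ takes either value with probability at least $\gamma$, given any other bits of $I$.

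We first show that $M\le C\norm f_2$. A non-negative submodular function is subadditive, so some class $I$ has a subset $z$ with $f(z)\ge M/(\Delta+1)$. Reveal the bits of $I$ and then the others. Each bit agrees with $z$ with conditional probability at least $\gamma$; outside $I$ this holds because the value $0$ is always feasible. The sequential coupling and Lemma~\ref{lem:env}(a) give $\E f\ge\gamma^2f(z)$, as needed.

Now let $I$ be any class, and let $R_t$ denote a $t$-random subset of $I$. Every non-increasing $g\ge0$ satisfies
\begin{equation}\label{eq:boost}
\big(\E\,g(R_\gamma)^4\big)^{1/4}\le\E\,g(R_{\gamma/4}).
\end{equation}
For one coordinate, write $g(x)=g(1)+(g(0)-g(1))(1-x)$, and use the triangle inequality and $(1-\gamma)^{1/4}\le1-\gamma/4$. The general case follows one coordinate at a time, since averaging over a coordinate preserves monotonicity in the others.

By the sequential coupling we may assume $X\supseteq R_\gamma$. The positive part $(\partial_if)_+$ is non-increasing and does not depend on bit $i$. So with $R=R_{\gamma/4}$,
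\[\sum_{i\in I}\norm{(\partial_if)_+}_4\le\sum_{i\in I}\E\,(\partial_if(R))_+=\frac4\gamma\,\E\sum_{i\in R}(\partial_if(R))_+\le\frac{4M}\gamma.\]
For the last step, let $P=\{i\in R:\partial_if(R)>0\}$. Submodularity gives $\sum_{i\in P}\partial_if(R)\le f(R)-f(R\setminus P)\le M$.

The negative parts are bounded in the same way, using the submodular function $x\mapsto f([n]\setminus x)$ and the random set $[n]\setminus X$. Summing over the classes finishes the proof.
\end{proof}

\begin{lemma}\label{lem:hess}
Let $f:\zo^n\to\RR^+$ be submodular, and number the coordinates so that $\alpha_i=\norm{\partial_if}_4$ is non-increasing. Then for all $d\ge1$,
\[\sum_{i,j>d}\norm{D_jD_if}_2^2\le C\,d^{-1/2}\norm f_2^2.\]
\end{lemma}

\begin{proof}
Let $A=\sum_i\alpha_i$, so that $\alpha_i\le A/i$. Since $\norm{D_jD_if}_2\le\norm{D_if}_2\le\alpha_i$, the pairs that are equal or adjacent contribute at most $(\Delta+1)A^2/d$.

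For any other pair, $D_jD_if=(X_i-m_i)(X_j-m_j)\,\partial_j\partial_if$. This is symmetric in $i$ and $j$, so it suffices to treat $j<i$. Fix $i$, and let $J$ be the set of non-neighbors $j$ of $i$ with $d<j<i$. Put $G=\partial_if\cdot|\partial_if|$, a non-increasing function with $\norm G_2=\alpha_i^2$. For all real $s\ge t$ we have $(s-t)^2\le2(s|s|-t|t|)$. Hence $(\partial_j\partial_if)^2\le-2\,\partial_jG$, and for $j\in J$,
\[\norm{D_jD_if}_2^2\le-2\,\E[\sigma_j^2\,\partial_jG]=-2\,\E[(X_j-m_j)G].\]
The variables $X_j-m_j$ are bounded by $1$, and those at distinct non-adjacent vertices are orthogonal. Therefore
\[\sum_{j\in J}\norm{D_jD_if}_2^2\le2\norm G_2\,\Big\lVert\sum_{j\in J}(X_j-m_j)\Big\rVert_2\le2\alpha_i^2\sqrt{(\Delta+1)i}.\]
For $i>d$ we have $\alpha_i\sqrt i\le A/\sqrt d$. So the sum over $i>d$ is at most $2\sqrt{\Delta+1}\,A^2/\sqrt d$. Now apply Lemma~\ref{lem:sum}.
\end{proof}

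\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:spin}]
We may assume $d<n$. Number the coordinates as in Lemma~\ref{lem:hess}. For each feasible value $z$ of the first $d$ bits, apply Proposition~\ref{prop:jackson} to $f$ under the corresponding pinning, and let $p_z$ be the best approximation of degree at most $d$. For $i>d$, pinning does not change the operator $D_i$. The polynomial $p=\sum_z\mathbf 1[x_{[d]}=z]\,p_z$ has degree at most $2d$. Averaging over $z$ gives
\[\err_{2d}(f)^2\le\norm{f-p}_2^2\le\frac C{d^2}\sum_{i,j>d}\norm{D_jD_if}_2^2\le C\,d^{-5/2}\norm f_2^2.\]
Odd degrees follow, since $\err_d(f)$ is non-increasing in $d$ and at most $\norm f_2$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

For spin systems we use the truncated sums that \cite{FV} uses under the uniform distribution. Averaging over the truncation point avoids any computation of their spectrum.

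\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:spin}]
Let $c_0=\beta^{3\Delta+6}$ and $r=\lceil18d/c_0\rceil$. If $d\le cn$, the graph has an independent set $I$ of size $r$. For integers $t\ge1$, the function
\[f_t(x)=\min(|x\cap I|,t)/r\]
is monotone and submodular, with values in $[0,1]$. Spectral independence gives $\Var|X\cap I|\le\eta r$. By Chebyshev's inequality, some interval of length $C\sqrt r$ contains $|X\cap I|$ except with probability at most $c_0/2$. Let $T$ be the set of positive integers within distance $2$ of this interval.

Let $i,j,k\in I$ be distinct. Let $W_{ij}$ and $W_{ijk}$ count the elements of $X\cap I$ other than those indicated. Then
\[(\partial_i\partial_jf_t)^2=r^{-2}\,\mathbf 1[t=W_{ij}+1],\qquad(\partial_i\partial_j\partial_kf_t)^2\ge r^{-2}\,\mathbf 1[t=W_{ijk}+1].\]
By (P2), all neighbors of $i,j,k$ are $0$ with probability at least $\beta^{3\Delta}$. In that event $\sigma_i^2,\sigma_j^2,\sigma_k^2\ge\beta^2$. So $\E[\sigma_i^2\sigma_j^2\sigma_k^2]\ge c_0$. Given the bits outside $I$, those in $I$ are independent. It follows that
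\begin{align*}
\sum_{t\in T}\norm{D_iD_jf_t}_2^2&\le\frac1{r^2},\\
\sum_{t\in T}\norm{D_iD_jD_kf_t}_2^2&\ge\frac1{r^2}\,\E\big[\sigma_i^2\sigma_j^2\sigma_k^2\,\mathbf 1[W_{ijk}+1\in T]\big]\ge\frac{c_0}{2r^2}.
\end{align*}

The projections $D_i$ with $i\in I$ commute. So every $g$ is the orthogonal sum of the parts
\[g^A=\prod_{i\in A}D_i\prod_{i\in I\setminus A}(1-D_i)\,g,\qquad A\subseteq I.\]
A polynomial of degree at most $d$ has $g^A=0$ whenever $|A|>d$. Put $w_s=\sum_{t\in T}\sum_{|A|=s}\norm{f_t^A}_2^2$. Summing our two estimates over ordered pairs and triples gives $\sum_ss(s-1)w_s\le1$ and
\[\frac{c_0r}9\le\sum_ss(s-1)(s-2)w_s\le d+r^3\sum_{s>d}w_s.\]
Since $d\le c_0r/18$, we get
\[\sum_{t\in T}\err_d(f_t)^2\ge\sum_{s>d}w_s\ge\frac{c_0}{18r^2}.\]
As $|T|\le C\sqrt r$ and $r\le Cd$, some $t$ has $\err_d(f_t)^2\ge c\,d^{-5/2}$.
\end{proof}

For log-concave distributions we use a family of valuations from Nisan and Segal \cite{NS}.

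\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lc}]
Let $k=2d$, and let $\mu$ be uniform on the $k$-subsets of $[4d]$. These are the bases of a matroid, so $\mu$ is log-concave. Let $\theta$ be any $\zo$-valued function that vanishes off the $k$-subsets, and put
\[f(x)=\min(|x|,k)-\theta(x)/2.\]
This function is non-negative and monotone. A second difference across the levels $k-1,k,k+1$ is at most $-1+\frac12+\frac12=0$. Every other second difference is $0$ or $-\frac12$. So $f$ is submodular.

On the support of $\mu$, the multilinear monomials of degree exactly $d$ span all polynomials of degree at most $d$. That space therefore has dimension at most $\binom{4d}d\le\frac23\binom{4d}{2d}$. If the values of $\theta$ on the support are independent fair bits, then $\E\,\err_d(\theta)^2\ge\frac14(1-\frac23)=\frac1{12}$. So some $\theta$ gives $\err_d(f)\ge1/(2\sqrt{12})>1/7$, while $\norm f_2\le2d$.
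\end{proof}

\noindent\emph{Remark.} Under any non-degenerate pinning of this $\mu$, the $r\ge2$ free bits have pairwise correlation $-1/(r-1)$. Their correlation matrix has largest eigenvalue $r/(r-1)\le2$. Thus $\mu$ is $2$-spectrally independent, as claimed in the introduction.

\section{Learning}

\begin{definition}[Agnostic learning]
Let $\mathcal D$ be a distribution on $\zo^n\times[0,1]$ with marginal $\mu$ on $\zo^n$. For a class $\mathcal C$, put $opt=\inf_{f\in\mathcal C}\E_{\mathcal D}|f(x)-y|$. An agnostic learner receives samples from $\mathcal D$ and must, with probability $1-\delta$, output a hypothesis $H$ with $\E_{\mathcal D}|H(x)-y|\le opt+\eps$.
\end{definition}

We use the $L_1$ polynomial regression algorithm of Kalai, Klivans, Mansour and Servedio \cite{KKMS}. Its analysis does not use independence, and the algorithm needs no description of $\mu$ beyond the choice of degree.

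\begin{proof}[Proof of Corollary~\ref{cor:learn}]
By Theorem~\ref{thm:spin}, \ref{thm:lc} or \ref{thm:si}, we can choose $d$ as stated so that $\err_d(f)\le\eps/8$ for every $f$ in the class. Then some fixed polynomial of degree at most $d$ has $L_1$-error at most $opt+\eps/4$ under $\mathcal D$.

Use linear programming to minimize the empirical $L_1$-error over polynomials of degree at most $d$, and clip the result to $[0,1]$. Clipping does not increase the error, so the expected empirical error is at most $opt+\eps/4$. Clipped polynomials have pseudo-dimension at most $(n+1)^d$. By uniform convergence \cite{Haussler}, $\mathrm{poly}(n^d,1/\eps)$ samples make the expected true error at most $opt+\eps/2$.

By Markov's inequality, one run has error at most $opt+3\eps/4$ with probability $\Omega(\eps)$. Repeat $O(\eps^{-1}\log(2/\delta))$ times, and keep the hypothesis that does best on a fresh sample.
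\end{proof}

\end{document}
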